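# A Short Proof of the Saddle-Node Threshold for Agreement and Disagreement Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** In networked opinion dynamics with attention feedback, a saddle-node bifurcation sets the input level at which a weakly opinionated group loses its resting state. We give a short, self-contained proof of this theorem of Bizyaeva, Sorochkin, Franci, and Leonard. The setting is theirs: an undirected graph with a simple critical eigenvalue, $\tanh$ saturation, Hill feedback with a small threshold, and baseline attention just below its critical value. The Hill exponent is any $n\ge1$, and the input has any fixed direction not orthogonal to the centrality vector. The proof uses one application of the implicit function theorem, one scalar inequality, and one determinant identity. It removes a sign hypothesis and corrects a dimension count in the original statement, and it gives the threshold to leading order.

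## I. Introduction

A team of communicating agents should ignore a weak signal and commit to a decision when the signal is strong. The nonlinear opinion dynamics of [2] achieve this by letting each agent's attention grow with the opinions it observes. The resulting cascades, and their dependence on agreement and disagreement centrality, are studied in [3].

The main theorem of Bizyaeva, Sorochkin, Franci, and Leonard [1, Theorem V.3] identifies the input threshold with a saddle-node bifurcation. Their argument makes a Lyapunov–Schmidt reduction at an equilibrium that is not known explicitly. It relies on an eigenvector approximation, which is left as a conjecture, and on a sign hypothesis at that equilibrium. It then appeals to the general saddle-node theorem. A related statement in [2, Section V] also addresses convergence beyond the threshold, which we do not consider. In variants of the model, the competition between saturation and attention [4] and the threshold itself [5] have been computed for a single agent.

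We prove the theorem by solving for the input as a function of the opinion amplitude. The key step is to treat three small quantities as independent variables: the distance to critical attention, the effect of saturation, and the effect of attention feedback. A first-order expansion at an explicit point then suffices, whatever the Hill exponent and the relative sizes of the parameters. The input rises to a nondegenerate maximum, and its slope determines stability. We need neither the conjecture nor the sign hypothesis, and we use no center manifold or bifurcation theorem.

The individual devices are classical. Division by the amplitude, a close relative of Lyapunov–Schmidt reduction, is the method of Crandall and Rabinowitz [6]. The link between slope and stability appears in [7]. Bordered matrices are standard in continuation theory [8]. Our scalar inequality imitates the calculus proof of Descartes' rule of signs.

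Section II describes the model. Section III constructs a curve of equilibria. Section IV proves the theorem and two corollaries.

## II. Opinion and Attention Dynamics Model

Consider $N_a$ agents on a graph with adjacency matrix $A=(a_{ik})\ne0$, where $a_{ik}\in\{0,1\}$ and $a_{ii}=0$. In [1], the opinions $\mathbf x\in\mathbb R^{N_a}$ and attentions $\mathbf u\in\mathbb R^{N_a}$ respond to an input $\mathbf b$ according to

$$
\dot{\mathbf x}=-d\mathbf x+\mathbf u\odot S(M\mathbf x)+\mathbf b,\qquad
\tau_u\dot{\mathbf u}=-\mathbf u+U(\mathbf x). \tag{1}
$$

Here $M=\alpha I+\gamma A$, $S=\tanh$, $d,\tau_u>0$, $\alpha\ge0$, and $\gamma\neq0$. Scalar functions act entrywise, and $\odot$ is the entrywise product. The Hill feedback is

$$
U(\mathbf x)=\underline u\mathbf 1+(\bar u-\underline u)\,H\!\left(\frac{g(\mathbf x)}{y_{th}^{\,n}}\right),\qquad
H(y)=\frac{y}{1+y},\qquad
g_i(\mathbf x)=\Big(x_i^2+\sum_k a_{ik}x_k^2\Big)^{n}.
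$$

We allow any real $n\ge1$. This is the range in which the Hill function is differentiable at zero, as the Jacobian formula in [1] requires. The map $g$ is $C^2$ and homogeneous of degree $2n$.

Let $\lambda_c$ be the largest eigenvalue of $A$ if $\gamma>0$ (agreement) and the smallest if $\gamma<0$ (disagreement). The *centrality vector* $\mathbf v$ is a corresponding unit eigenvector.

**Assumption.** The graph is undirected and $\lambda_c$ is simple.

The first condition is stated in [1, Section V], and the second is invoked in the proof of [1, Theorem V.3]. Simplicity is automatic for a connected graph when $\gamma>0$.

The largest eigenvalue of $M$ is $m=\alpha+\gamma\lambda_c$. It is positive because $A\neq0$ is symmetric with zero trace. The critical attention is $u_c=d/m$, and we take $0<\underline u<u_c<\bar u$. The matrix

$$L=dI-u_cM$$

is symmetric and positive semidefinite, with kernel spanned by $\mathbf v$.

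A point $(\mathbf x,\mathbf u)$ is an equilibrium of (1) exactly when $\mathbf u=U(\mathbf x)$ and

$$
F(\mathbf x):=d\mathbf x-U(\mathbf x)\odot S(M\mathbf x)=\mathbf b. \tag{2}
$$

Every input not orthogonal to $\mathbf v$ can be written uniquely as

$$\mathbf b=\beta\mathbf e,\qquad \langle\mathbf v,\mathbf e\rangle=1.$$

We fix $\mathbf e$ and use $\beta=\langle\mathbf v,\mathbf b\rangle$ as the bifurcation parameter. Other ways of varying the input are covered by Corollary IV.3.1.

## III. Equilibria Parametrized by Amplitude

For an opinion amplitude $r=\langle\mathbf v,\mathbf x\rangle$, define

$$
\varepsilon=u_c-\underline u,\qquad s=r^2,\qquad t=(r^2/y_{th})^n,\qquad \theta(r)=(\varepsilon,s,t).
$$

Given a small $\rho\in(0,1)$, we work in the range

$$
0<\varepsilon\le\rho^2,\qquad 0<y_{th}\le\rho^2,\qquad 0\le r\le r_0:=y_{th}^{1/2}\rho^{1/(2n)}. \tag{3}
$$

In this range $s\le\rho^2$ and $t\le\rho$, with $t=\rho$ at $r=r_0$. The constants in $O(\cdot)$, and the required smallness of $\rho$, depend only on the fixed data $A,d,\alpha,\gamma,\tau_u,\bar u,n,\mathbf e$.

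**Lemma III.1 (Curve of Equilibria).** *There are $C^2$ functions $\mathbf z(\theta)$ and $q(\theta)$ near $0\in\mathbb R^3$, independent of $y_{th}$, with $\mathbf z(0)=\mathbf v$ and*

$$
q(\theta)=m\varepsilon+c_1s-c_2t+O(|\theta|^2),\qquad c_1,c_2>0, \tag{4}
$$

*such that, for small $\rho$, the functions $\mathbf x(r)=r\,\mathbf z(\theta(r))$ and $\beta(r)=r\,q(\theta(r))$ satisfy*

$$
F(\mathbf x(r))=\beta(r)\mathbf e,\qquad\langle\mathbf v,\mathbf x(r)\rangle=r. \tag{5}
$$

*Near each point of this curve with $0<r<r_0$, the equation $F(\mathbf x)=\beta\mathbf e$ has no other solutions.*

*Proof.* The function $\sigma(s,y)=\tanh(\sqrt s\,y)/\sqrt s=y-sy^3/3+\cdots$ extends analytically across $s=0$. Regard $\theta=(\varepsilon,s,t)$ as a free variable and set

$$
\Phi(\mathbf z,\theta)=d\mathbf z-\Big[(u_c-\varepsilon)\mathbf 1+(\bar u-u_c+\varepsilon)H\big(t\,g(\mathbf z)\big)\Big]\odot\sigma(s,M\mathbf z).
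$$

This map is $C^2$ near $(\mathbf v,0)$ and does not involve $y_{th}$. It satisfies $\Phi(\mathbf z,0)=L\mathbf z$ and $F(r\mathbf z)=r\,\Phi(\mathbf z,\theta(r))$. We therefore solve

$$
\Phi(\mathbf z,\theta)=q\mathbf e,\qquad\langle\mathbf v,\mathbf z\rangle=1. \tag{6}
$$

At $\theta=0$ this is a square linear system in $(\mathbf z,q)$, with matrix

$$
\begin{pmatrix}L&-\mathbf e\\ \mathbf v^T&0\end{pmatrix}. \tag{7}
$$

Pairing $L\mathbf z=q\mathbf e$ with $\mathbf v$ forces $q=0$, and then $\mathbf z=\mathbf v$. The solution is unique, so (7) is invertible. By the implicit function theorem, for small $\theta$ the system (6) has exactly one solution $(\mathbf z(\theta),q(\theta))$ in a fixed open neighborhood $W$ of $(\mathbf v,0)$, and this solution is $C^2$ in $\theta$. This gives (5).

If a solution $(\mathbf x,\beta)$ is close to a point of the curve with $0<r<r_0$, then $(\mathbf x,\beta)/\langle\mathbf v,\mathbf x\rangle$ lies in $W$ and solves (6) with $\theta=\theta(\langle\mathbf v,\mathbf x\rangle)$. Hence $(\mathbf x,\beta)$ is on the curve.

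Finally, $q=\langle\mathbf v,\Phi(\mathbf z(\theta),\theta)\rangle$. Since $\mathbf v^TL=0$, the derivative of $q$ at zero is $\mathbf v^T\partial_\theta\Phi(\mathbf v,0)$. Using $M\mathbf v=m\mathbf v$, we obtain (4) with

$$
c_1=\tfrac13dm^2\sum_iv_i^4,\qquad c_2=m(\bar u-u_c)\sum_iv_i^2\,g_i(\mathbf v). \tag{8}
$$

Both are positive, since $\mathbf v\ne0$ and $g_i(\mathbf v)\ge|v_i|^{2n}$. ∎

The curve is as smooth as $g$ is near $\mathbf v$, and this is what *smooth* means below. It is always $C^2$. It is $C^\infty$ for $r>0$ if $n$ is an integer or $\mathbf v$ has no zero entry.

## IV. Input Threshold: Turning Point and Loss of Stability

We first show that the curve turns exactly once, and then that it loses stability where it turns.

**Lemma IV.1 (One Turning Point).** *For small $\rho$ there is $r_p\in(0,r_0)$ such that $\beta'>0$ on $[0,r_p)$, $\beta'<0$ on $(r_p,r_0]$, and $\beta''(r_p)<0$.*

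*Proof.* On functions of $\theta(r)$, the operator $r\,\partial_r$ acts as $D=2s\,\partial_s+2nt\,\partial_t$. Thus $\beta'=q+Dq$ and $r\beta''=Dq+D^2q$. The remainder in (4) is $C^2$ and vanishes at zero together with its gradient, so its images under $D$ and $D^2$ are also $O(|\theta|^2)$. Therefore

$$
\beta'=m\varepsilon+3c_1s-(2n+1)c_2t+O(|\theta|^2)
$$

and, for any fixed $\nu$,

$$
r\beta''-\nu\beta'=-\nu m\varepsilon-3(\nu-2)c_1s-(2n+1)(2n-\nu)c_2t+O(|\theta|^2).
$$

If $n>1$, take $\nu=n+1$, so that all three coefficients are negative. If $n=1$, take $\nu=1$. Then $s=y_{th}t\le\rho^2t$, so the third term absorbs the second. The error is $O(\rho(\varepsilon+s+t))$, so in both cases

$$
r\beta''<\nu\beta'\quad\text{on }(0,r_0]. \tag{9}
$$

Hence $r^{-\nu}\beta'$ is strictly decreasing. Moreover,

$$
\beta'(0)=m\varepsilon+O(\varepsilon^2)>0,\qquad \beta'(r_0)=-(2n+1)c_2\rho+O(\rho^2)<0.
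$$

So $\beta'$ has exactly one zero $r_p$, and (9) gives $\beta''(r_p)<0$. ∎

**Lemma IV.2 (Slope Determines Stability).** *For small $\rho$, the Jacobian $J$ of (1) at $(\mathbf x(r),U(\mathbf x(r)))$ has $2N_a-1$ eigenvalues with negative real part. Its remaining eigenvalue is real and has the sign of $-\beta'(r)$.*

*Proof.* We have

$$
J=\begin{pmatrix}-P&K\\ U'(\mathbf x)/\tau_u&-I/\tau_u\end{pmatrix},\qquad
P=dI-\operatorname{diag}\!\big(\mathbf u\odot S'(M\mathbf x)\big)M,\qquad
K=\operatorname{diag}S(M\mathbf x).
$$

Along the curve, $\mathbf x=O(r)$ and $\mathbf u=u_c\mathbf 1+O(\rho)$, so $P=L+O(\rho)$ and $K=O(r)$. Homogeneity of $g$ gives $U'(\mathbf x)=O(r^{2n-1}/y_{th}^n)=O(t/r)$.

For $r>0$, conjugation by $\operatorname{diag}(I,(\sqrt t/r)I)$ makes both off-diagonal blocks $O(\sqrt t)$. For $r=0$ they vanish. Thus $J$ is similar to

$$\operatorname{diag}(-L,-I/\tau_u)+O(\sqrt\rho).$$

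By continuity of eigenvalues, $2N_a-1$ eigenvalues stay in the left half-plane, away from the imaginary axis, and one eigenvalue $\mu$ is near zero. Nonreal eigenvalues come in conjugate pairs. Hence $\mu$ is real, and $\det(-J)$ has the sign of $-\mu$.

By (2), $F'(\mathbf x)=P-KU'(\mathbf x)=L+O(\rho)$. Taking a Schur complement gives

$$\det(-J)=\tau_u^{-N_a}\det F'(\mathbf x).$$

Differentiating (5) gives $F'(\mathbf x)\mathbf x'=\beta'\mathbf e$ and $\langle\mathbf v,\mathbf x'\rangle=1$. Multiply the first equation by $\mathbf w^T:=\mathbf v^T\operatorname{adj}F'(\mathbf x)$, where $\operatorname{adj}$ is the adjugate. We obtain

$$
\det F'(\mathbf x)=\beta'\,\langle\mathbf w,\mathbf e\rangle. \tag{10}
$$

Now $\operatorname{adj}L=\kappa\mathbf v\mathbf v^T$, where $\kappa>0$ is the product of the nonzero eigenvalues of $L$. So $\mathbf w=\kappa\mathbf v+O(\rho)$ and $\langle\mathbf w,\mathbf e\rangle>0$. It follows that $-\mu$ and $\beta'$ have the same sign. ∎

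**Theorem IV.3 (Saddle-Node Bifurcation).** *Consider (1) under the Assumption, with $n\ge1$ and $\mathbf b=\beta\mathbf e$, where $\mathbf e$ is any fixed vector with $\langle\mathbf v,\mathbf e\rangle=1$. There is $\delta>0$, depending only on the fixed data, with the following property. Whenever $0<y_{th}\le\delta$ and $0<u_c-\underline u\le\delta$, there are $p>0$ and an equilibrium $(\mathbf x_p,\mathbf u_p)$ at $\langle\mathbf v,\mathbf b\rangle=p$ such that:*

*(i) The equilibria near $(\mathbf x_p,\mathbf u_p,p)$ form a smooth curve in $\mathbb R^{2N_a}\times\mathbb R$, tangent at that point to $\mathbb R^{2N_a}\times\{p\}$.*

*(ii) For $\langle\mathbf v,\mathbf b\rangle$ close to $p$, there are exactly two equilibria near $(\mathbf x_p,\mathbf u_p)$ if $\langle\mathbf v,\mathbf b\rangle<p$, and none if $\langle\mathbf v,\mathbf b\rangle>p$.*

*(iii) These two equilibria are hyperbolic, with stable manifolds of dimensions $2N_a$ and $2N_a-1$.*

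*(iv) The stable one is joined to the neutral equilibrium $(\mathbf 0,\underline u\mathbf 1)$ at $\mathbf b=\mathbf 0$ by a branch of exponentially stable equilibria.*

*The mirror-image statements hold at $(-\mathbf x_p,\mathbf u_p,-p)$, so the threshold is $|\langle\mathbf v,\mathbf b\rangle|=p$.*

*Proof.* Fix $\rho$ small enough for the three lemmas. Put $\delta=\rho^2$, $p=\beta(r_p)$, $\mathbf x_p=\mathbf x(r_p)$, and $\mathbf u_p=U(\mathbf x_p)$.

By Lemma III.1, the nearby equilibria are exactly the points $(\mathbf x(r),U(\mathbf x(r)),\beta(r))$ with $r$ near $r_p$. This curve is regular and injective because $\langle\mathbf v,\mathbf x(r)\rangle=r$. By Lemma IV.1, $\beta$ increases from $0$ to a nondegenerate maximum $p$ and then decreases. This proves $p>0$, (i), and (ii). Lemma IV.2 gives (iii) and (iv). The last assertion follows from the symmetry $(\mathbf x,\mathbf u,\mathbf b)\mapsto(-\mathbf x,\mathbf u,-\mathbf b)$ of (1). ∎

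The statement differs from the printed one in [1, Theorem V.3] in three ways.

1. The sign hypothesis on $S''$, equation (17) of [1], is not needed.

2. The dimensions in (iii) are printed in [1] as $N_a$ and $N_a-1$. This needs correcting, because (1) has $2N_a$ state variables and one of the two equilibria is stable. The printed numbers are right for the system $\dot{\mathbf x}=\mathbf b-F(\mathbf x)$, in which attention is at steady state. Its Jacobian is $-F'=-L+O(\rho)$, and (10) applies in the same way.

3. The component of $\mathbf b$ orthogonal to $\mathbf v$ is left unspecified in [1], but it cannot be arbitrary once $p$ is chosen. Take two adjacent agents with $\alpha=0$, $\gamma=1$, and $\mathbf b=p\mathbf v+R(1,-1)$. Every equilibrium satisfies $|dx_i-b_i|\le\bar u$. As $R\to\infty$, both opinions diverge and $F'(\mathbf x)\to dI$, so no equilibrium is singular.

The first corollary shows that varying the input along a ray was only a convenience.

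**Corollary IV.3.1 (Other Input Paths).** *Fix also $\mathbf f$ with $\langle\mathbf v,\mathbf f\rangle=1$, and decrease $\delta$ if necessary. Then (i)–(iii) hold at the same point for every smooth input path with*

$$\langle\mathbf v,\mathbf b(\beta)\rangle=\beta,\qquad\mathbf b(p)=p\mathbf e,\qquad\mathbf b'(p)=\mathbf f.$$

*With the parameters and the path fixed, they also hold at a nearby point when a sufficiently small constant vector orthogonal to $\mathbf v$ is added to the path.*

*Proof.* Consider the equations $F(\mathbf x)=\mathbf b(\beta)$ and $\langle\mathbf v,\mathbf x\rangle=r$. Their derivative in $(\mathbf x,\beta)$ at $(\mathbf x_p,p)$ is within $O(\rho)$ of (7) with $\mathbf f$ in place of $\mathbf e$, so it is invertible. The nearby solutions therefore form a curve $(\tilde{\mathbf x}(r),\tilde\beta(r))$. Its tangent at $r_p$ is $(\mathbf x'(r_p),0)$, because that vector solves the differentiated equations.

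At $r_p$ we have $\mathbf w^TF'=(\det F')\mathbf v^T=0$. Differentiating twice along each curve and pairing with $\mathbf w$ gives

$$
\tilde\beta''\langle\mathbf w,\mathbf f\rangle=\langle\mathbf w,F''(\mathbf x_p)[\mathbf x',\mathbf x']\rangle=\beta''\langle\mathbf w,\mathbf e\rangle<0.
$$

Since $\langle\mathbf w,\mathbf f\rangle=\kappa+O(\rho)>0$, the function $\tilde\beta$ has a nondegenerate maximum. This gives (i) and (ii). The separation of eigenvalues in Lemma IV.2 persists near $\mathbf x_p$, and (10) becomes $\det F'=\tilde\beta'\langle\mathbf w,\mathbf b'\rangle$. This gives (iii).

Adding a small constant vector perturbs the curve slightly in $C^2$, by the implicit function theorem with parameters. The nondegenerate maximum, the separation of eigenvalues, and the inequality $\langle\mathbf w,\mathbf b'\rangle>0$ all persist. ∎

The choice $\mathbf f=\mathbf v$ covers paths on which the orthogonal component of the input is held fixed. For $\mathbf e\ne\mathbf v$, the choice $\mathbf f=\mathbf v-(\mathbf e-\mathbf v)/\|\mathbf e-\mathbf v\|^2$ covers rotation of the input toward $\mathbf v$ at constant norm. So either magnitude or orientation can drive the bifurcation, as in [1, Corollary V.3.1].

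The second corollary shows that, to leading order, the threshold is the same in every direction.

**Corollary IV.3.2 (Size of the Threshold).** *With $c_1,c_2$ as in (8), let*

$$
B(r)=m\varepsilon r+c_1r^3-c_2\,y_{th}^{-n}r^{2n+1},\qquad p_0=\max_{r\ge0}B(r).
$$

*Then $p_0$ does not depend on $\mathbf e$, and for each fixed $\mathbf e$ we have $p/p_0\to1$ as $(\varepsilon,y_{th})\to(0,0)$.*

*Proof.* Take $\nu$ as in Lemma IV.1. For $\ell>0$, the function

$$
B_\ell(r)=\ell^{\nu+1}B(r/\ell)=r\big(\ell^\nu m\varepsilon+\ell^{\nu-2}c_1s-\ell^{\nu-2n}c_2t\big)
$$

has maximum $\ell^{\nu+1}p_0$. If $n>1$, the coefficients of $\varepsilon$, $s$, and $t$ all increase strictly with $\ell$. If $n=1$, those of $\varepsilon$ and $t$ do, and $s\le\rho^2t$.

Fix $\ell>1$ and take $\rho$ small in terms of $\ell$. Then (4) gives $B_{1/\ell}\le\beta\le B_\ell$ on $[0,r_0]$. Also $B_{1/\ell}(r_0)<0$ and $B_{1/\ell}(r)/r^3$ is decreasing, so $B_{1/\ell}$ attains its maximum in $[0,r_0]$. Hence

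$$\ell^{-\nu-1}p_0\le p\le\ell^{\nu+1}p_0\qquad\text{whenever }\varepsilon,y_{th}\le\rho^2.$$

The value $p$ does not depend on $\rho$, because $r_p$ is the first critical point of $\beta$. Letting $\ell\downarrow1$ completes the proof. ∎

For an input at a fixed angle $\varphi\neq\pi/2$ to the centrality vector, the critical magnitude is therefore $(1+o(1))\,p_0/|\cos\varphi|$. Better aligned inputs reach the threshold at smaller magnitude, in agreement with the simulations in [1]. The signs in $B$ also show that saturation opposes the turning point and attention feedback creates it.

Like the theorem of [1], these results are local. They describe the loss of the weakly opinionated equilibrium and do not determine where trajectories go afterward. A repeated eigenvalue $\lambda_c$ would require several amplitudes and is not treated here.
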